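# The Limits of Receiver Weight Design for Mean-Square Stabilization over Channels with Random Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much can be gained by designing the weights of a memoryless linear receiver in a networked feedback system. A single-input single-output (SISO) minimum phase plant, with no poles on the unit circle, is controlled over a channel with independent and identically distributed (i.i.d.) bounded delays and dropout. Each arriving packet is multiplied by a real weight that depends on its delay. Let $R=\sum_a\sqrt{1-|\lambda_a|^{-2}}$, summed over the unstable poles. We give explicit upper and lower bounds on the packet delivery probability needed for mean-square stabilization, in the worst case over delay distributions. Both equal $(1+o(1))R^2$ for weakly unstable plants when the delay range is long enough to resolve the poles but short compared with their growth times. The upper bound uses linear time-invariant (LTI) controllers, and the lower bound holds for all causal controllers. In this regime the topological entropy is thus replaced by the squared sum of the square roots of the growth rates. For every delay distribution, we also give a family of plants for which it is exactly optimal to discard all packets except those with the most likely delay. Finally, deciding whether stabilizing weights exist is shown to be strongly NP-hard.

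## 1 Introduction

Control signals sent over a network may be lost or delayed. For loss alone, the limit of stabilization is known. A minimum phase SISO plant of relative degree one, whose actuator applies zero when a packet is lost, is mean-square stabilizable exactly when the delivery probability $q$ exceeds $1-\prod_a|\lambda_a|^{-2}$ [4, 5]. For a weakly unstable plant this threshold is approximately
$$2\sum_a\log|\lambda_a|, \tag{1}$$
which is twice the topological entropy.

Random delays are commonly handled by storing packets or control sequences [6, 7]. Su, Li and Lu [1] analyzed a receiver that stores nothing. It outputs a weighted sum of the packets arriving at the current instant. They obtained a small gain criterion and an exact condition for stabilizability by LTI controllers. Optimal control for this model is treated in [3], and multivariable and nonminimum phase plants in [2]. These results take the weights as given, and [1, 2] also require the mean channel to be minimum phase. In [1], the joint design of receiver and controller is described as difficult and left for future work.

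Here the weights are arbitrary real design variables. The results are as follows.

1. For weakly unstable plants, with a delay range that resolves the poles and is short compared with their growth times, the worst-case threshold is asymptotic to
$$2\Big(\sum_a\sqrt{\log|\lambda_a|}\Big)^2 \tag{2}$$
(Theorem 1 and Corollary 1). Above it, an LTI design exists for every delay distribution on that range. Below it, uniform delays defeat all weights and all causal controllers. For $n$ poles of equal modulus, (2) is $n$ times (1).
2. Requiring a minimum phase mean channel can raise the required delivery probability by an arbitrarily large factor (Proposition 1).
3. For every delay distribution, the joint design is solved exactly on a family of plants, where keeping a single delay value is optimal. When every delay value is unlikely, bounded time-varying weights fixed in advance gain nothing to first order on this family (Theorem 2).
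4. Joint design is strongly NP-hard, even for SISO minimum phase plants of relative degree one (Theorem 3).

The upper bound in item 1 uses the weighted strong polarization inequality of Galicer, Ortega-Moreno and Pinasco [9]. That inequality extends the solution of the Ball–Frenkel conjecture by Martínez and Ortega-Moreno [8]. The lower bounds use Artstein's reduction of input delays [11] and standard Riccati arguments. The weight design problem resembles multicast beamforming, which is NP-hard for arbitrary channel vectors [12]. Here those vectors must consist of powers of the poles, so a different reduction is needed. Ours uses the nonuniqueness of spectral factors, a known source of hardness in phase retrieval [13].

Section 2 formulates the problem, and Section 3 treats given weights. Section 4 proves the limits of weight design, and Section 5 its hardness. Section 6 gives examples and Section 7 concludes.

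The Euclidean norm is $|\cdot|$, the $\mathcal H_2$ norm is $\|\cdot\|_2$, and $\mathbf E$ denotes expectation. Logarithms are natural. Stable transfer functions are written in the variable $w=z^{-1}$.

## 2 Problem Formulation

The plant is $y=P(u_d+v)$, and the system is at rest at time $0$. The control value $u(k)$ arrives at time $k+\tau_k$, where $\tau_k=\infty$ means dropout. The receiver output is
$$u_d(k)=\sum_{i=0}^{d}\alpha_i\,\mathbf 1\{\tau_{k-i}=i\}\,u(k-i),\qquad \alpha_i\in\mathbb R. \tag{3}$$
A term with the factor $\alpha_{\tau_k}$ is understood to be zero when $\tau_k=\infty$.

**Assumption 1.** The $\tau_k$ are i.i.d. on $\{0,\dots,d\}\cup\{\infty\}$, with probability mass function (PMF) $p_i=\Pr\{\tau_k=i\}$. The delivery probability $q=\sum_{i=0}^d p_i$ is positive. The disturbance $v$ is i.i.d., has zero mean and unit variance, and is independent of the delays.

**Assumption 2.** The plant is real rational and minimally realized, with relative degree $r\ge1$. It has no finite zeros in $|z|\ge1$ and no poles on $|z|=1$. Its unstable poles, with multiplicity, are $\lambda_1,\dots,\lambda_n$, where $n\ge1$.

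The mean channel and the second moment of the weights are
$$H(w)=\sum_{i=0}^d h_iw^i,\quad h_i=p_i\alpha_i,\qquad \sigma^2=\sum_{i=0}^d p_i\alpha_i^2 .$$

**Definition 1.** A *causal controller* computes $u(k)$ as a measurable function of $y(0),\dots,y(k)$ and of a random seed independent of $v$ and the delays. It *stabilizes* the system if $u$ and the plant state have bounded second moments. An LTI controller is also required to stabilize $HP$ internally, as in [1].

**Definition 2.** The pair $(P,p)$ is *LTI stabilizable* if some weights and some LTI controller stabilize the system. It is *causally stabilizable* if some weights and some causal controller do.

Put $\mu_a=1/\lambda_a$ and $\beta_a=\sqrt{1-|\mu_a|^2}$, and define
$$R=\sum_a\beta_a,\qquad M=\prod_a|\lambda_a|,\qquad \rho=\max_a|\lambda_a|.$$
The separation of the poles is measured by
$$L=\max_a\sum_{a'\ne a}\frac1{|1-\mu_a\bar\mu_{a'}|},\qquad \gamma=(1-\rho^{-2})L .$$

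**Remark 1.** The weights may have either sign, and $H$ need not be minimum phase. The lower bounds below therefore also cover the designs of [1]. They do not cover receivers with memory, or weights that depend on the data or on other arrivals.

## 3 Mean-square Stabilizability with Given Weights

This section gives a sufficient condition for LTI controllers and a nearby necessary condition for all causal controllers.

**Lemma 1.** *In suitable real coordinates, the unstable part of the plant state satisfies*
$$Sx(k+1)=x(k)+b\,[u_d(k)+v(k)],\qquad SS^T+bb^T=I, \tag{4}$$
*where $S$ has eigenvalues $\mu_a$ and $\sum_{j\ge0}S^jbb^T(S^T)^j=I$. Moreover, $1<1+|S^{-r}b|^2\le M^{2r}$.*

*Proof.* Let $(A,B)$ realize the unstable part, and put $S=A^{-1}$ and $b=A^{-1}B$. Choose coordinates in which the controllability Gramian of $(S,b)$ is $I$. This gives (4). Taking determinants in $SS^T=I-bb^T$ gives $|b|^2=1-M^{-2}$, and hence $\|S^{-1}\|=M$. Thus $0<|S^{-r}b|^2\le M^{2r}(1-M^{-2})\le M^{2r}-1$. ∎

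Controllable single-input pairs with the same characteristic polynomial are similar. We may therefore use any real pair with $SS^T+bb^T=I$ and the required eigenvalues.

To include the packets in transit, define
$$\xi(k)=x(k)+\sum_{j<k\le j+\tau_j<\infty}\alpha_{\tau_j}S^{\,j+\tau_j-k}b\,u(j).$$
Substitution in (4) yields
$$S\xi(k+1)=\xi(k)+f_ku(k)+bv(k),\qquad f_k=\alpha_{\tau_k}S^{\tau_k}b. \tag{5}$$
Only the last $d$ packets enter the sum, so $\mathbf E|\xi(k)|^2$ is bounded under any stabilizing controller.

**Lemma 2.** *If $H(S)$ is singular, no causal controller stabilizes the system. Otherwise let $g=S^{-r}H(S)^{-1}b$.*

*(a) If $\sigma^2|g|^2<1+|S^{-r}b|^2$, an LTI controller stabilizes the system.*

*(b) If a causal controller stabilizes the system, then $\sum_i p_i\alpha_i^2|S^ig|^2<1+|S^{-r}b|^2$.*

*Proof.* Suppose that $H(\mu_a)=0$, and take a nonzero row vector $c$ with $cS=\mu_ac$. Then $cb\neq0$ by controllability, and $\mathbf E\,cf_k=0$. After multiplication by $c$, the three terms on the right of (5) are orthogonal. Hence $\mathbf E|c\xi(k+1)|^2\ge\mathbf E|c\xi(k)|^2+|cb|^2$, which proves the first claim.

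(a) Let $F(w)=g^T(I-wS)^{-1}b$ and $G=-w^rF$. The Gramian identity gives $\|F\|_2=|g|$ and $F(S)b=g$. It also shows that the map $U\mapsto U(S)b$ is a contraction on $\mathcal H_2$. Therefore
$$\|HG\|_2\ge|H(S)g|=|S^{-r}b|. \tag{6}$$

We have $(1+HG)(S)b=0$. Since $b$ is cyclic for $S$, the function $1+HG$ vanishes at each $\mu_a$ with at least its multiplicity. Take the proper controller $K=G/[P(1+HG)]$. Then $(1-HPK)^{-1}=1+HG$. The products of this function with $K$, $P$ and $KP$ are $G/P$, $P(1+HG)$ and $G$. All are stable, so the nominal loop is internally stable.

It remains to apply the small gain argument of [1], which we repeat because $H$ may be nonminimum phase. Write $G=\sum_tG_tw^t$, with $G_t=0$ for $t<1$. From $u=G(v+u_d-Hu)$,
$$u(k)=\sum_{j<k}G_{k-j}v(j)+\sum_{j<k}\Big[\alpha_{\tau_j}G_{k-j-\tau_j}-\sum_ih_iG_{k-j-i}\Big]u(j).$$
The summands are mutually orthogonal, and each bracket is independent of $u(j)$. Summed over all $k-j$, the variances of the brackets total $V_0=\sigma^2\|G\|_2^2-\|HG\|_2^2$. By (6) and the hypothesis, $V_0<1$. Induction gives $\mathbf Eu(k)^2\le\|G\|_2^2/(1-V_0)$. Internal stability then bounds the second moment of the plant state.

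(b) Let $\mathcal F_j$ be generated by the seed and by $(v(l),\tau_l)$ for $0\le l\le j$. Then $u(k)$ is $\mathcal F_{k-r}$-measurable. For $\zeta=H(S)^{-1}\xi$, equation (5) becomes
$$S\zeta(k+1)=\zeta(k)+bu(k)+S^rm(k),\qquad m(k)=(\alpha_{\tau_k}S^{\tau_k}g-S^{-r}b)u(k)+gv(k).$$
The $m(k)$ are martingale differences, with
$$\mathbf E|m(k)|^2=V\,\mathbf Eu(k)^2+|g|^2,\qquad V=\sum_ip_i\alpha_i^2|S^ig|^2-|S^{-r}b|^2.$$

Set $m(j)=0$ for $j<0$. The prediction $\hat\zeta(k)=\mathbf E[\zeta(k)\mid\mathcal F_{k-r}]$ obeys
$$\hat\zeta(k+1)=\chi(k)+m(k+1-r),\qquad \chi(k)=S^{-1}[\hat\zeta(k)+bu(k)].$$
The two terms are orthogonal, because $\chi(k)$ is $\mathcal F_{k-r}$-measurable. Since $\hat\zeta=S\chi-bu$ and $\|[S\ \ b]\|=1$, we have $|\chi|^2\ge|\hat\zeta|^2-u^2$. If $V\ge1$, summing over $k<T$ gives
$$\mathbf E|\hat\zeta(T)|^2\ge(T-r+1)|g|^2-(r-1)\sup_k\mathbf Eu(k)^2.$$
This is unbounded in $T$, a contradiction. Hence $V<1$. ∎

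The next lemma restates these conditions through the index
$$\Lambda=\sigma^2\sum_a\frac{\beta_a^2}{|H(\mu_a)|^2}, \tag{7}$$
which is taken to be $\infty$ if a denominator vanishes.

**Lemma 3.** *(a) If $\rho^{2r}\Lambda\le1-\gamma$, an LTI controller stabilizes the system.*

*(b) If a causal controller stabilizes the system, then $\Lambda<(1+\gamma)\rho^{2d}M^{2r}$.*

*Proof.* Let $C$ be the square matrix whose rows satisfy $c_aS=\mu_ac_a$ and $c_ab=\beta_a$. By (4),
$$c_ac_{a'}^*=\frac{\beta_a\beta_{a'}}{1-\mu_a\bar\mu_{a'}}.$$
Thus $CC^*$ has unit diagonal, and its absolute off-diagonal row sums are at most $\gamma$. Gershgorin's theorem gives
$$(1-\gamma)|x|^2\le|Cx|^2\le(1+\gamma)|x|^2\quad\text{for all }x.$$
The entries of $CS^ig$ are $\mu_a^{i-r}\beta_a/H(\mu_a)$. It follows that
$$(1-\gamma)\sigma^2|g|^2\le\rho^{2r}\Lambda,\qquad (1+\gamma)\sum_ip_i\alpha_i^2|S^ig|^2\ge\rho^{-2d}\Lambda .$$
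Both claims now follow from Lemmas 1 and 2. ∎

## 4 Receiver Weights vs. Unstable Poles

To make $\Lambda$ small, one polynomial $H$ must be large at all the points $\mu_a$. The following known inequality provides such a polynomial.

**Lemma 4 (weighted strong polarization).** *Let $\phi_1,\dots,\phi_l$ be unit vectors in a real Euclidean space, and let $\theta_j>0$ with $\sum_j\theta_j=1$. There is a unit vector $t$ with $\sum_j\theta_j^2/(t^T\phi_j)^2\le1$.*

*Proof.* See [9, Theorem 1], or [10, Corollary 5] for another proof. ∎

**Lemma 5.** *For every PMF there are real weights with $\sigma=1$ and $\Lambda\le\rho^{2d}R^2/q$.*

*Proof.* Over the indices with $p_i>0$, put $t=(\sqrt{p_i}\,\alpha_i)_i$ and $\kappa_a=(\sqrt{p_i}\,\mu_a^i)_i$. Then
$$|t|=\sigma,\qquad H(\mu_a)=t^T\kappa_a,\qquad |\kappa_a|^2\ge q\rho^{-2d}. \tag{8}$$
To each real pole assign $\phi=\kappa_a/|\kappa_a|$ and $\theta=\beta_a/R$. For each conjugate pair, one of $\operatorname{Re}\kappa_a$ and $\operatorname{Im}\kappa_a$ has squared norm at least $|\kappa_a|^2/2$. Assign that vector, normalized, to the pair, with $\theta=2\beta_a/R$.

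The numbers $\theta$ sum to one. Each real pole, and each pair, contributes at most
$$\frac{\rho^{2d}R^2}{q}\cdot\frac{\theta^2}{(t^T\phi)^2}$$
to the sum in (7). Choose $t$ by Lemma 4. ∎

We can now state the main result. Put $\gamma'=2(d+r)\rho^{d+r}R^2$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) For every PMF, the pair $(P,p)$ is LTI stabilizable if*
$$q\,\big(1-\min\{\gamma,\gamma'\}\big)\ \ge\ \rho^{2(d+r)}R^2. \tag{9}$$

*(b) For the uniform PMF $p_i=q/(d+1)$, the pair is causally stabilizable only if*
$$q\,(1+\gamma)\Big(1+\frac{2L}{d+1}\Big)\rho^{2d}M^{2r}\ >\ R^2. \tag{10}$$

*Proof.* (a) Use the weights of Lemma 5. If $\gamma\le\gamma'$, the claim follows from Lemma 3(a).

Suppose that $\gamma'<\gamma$. Then (9) forces $\gamma'<1$. After a unitary change of coordinates, $S$ is lower triangular with diagonal $\mu_1,\dots,\mu_n$, and $SS^*=I-bb^*$. The leading principal minors of this identity give
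$$\prod_{l\le a}|\mu_l|^2=1-\sum_{l\le a}|b_l|^2,\qquad\text{so}\qquad |b_a|^2=\beta_a^2\prod_{l<a}|\mu_l|^2 .$$
The off-diagonal part of row $a$ of $S$ has squared norm
$$\beta_a^2-|b_a|^2\le\beta_a^2(1-M^{-2})\le\beta_a^2R^2.$$
Thus $|(Sx)_a-\mu_ax_a|\le\beta_aR|x|$ for every $x$. Since $\|S\|\le1$, telescoping gives
$$|(S^jx)_a-\mu_a^jx_a|\le j\beta_aR|x|.$$

Apply this to $S^rH(S)g=b$. The Cauchy–Schwarz inequality gives $\sum_i|h_i|\le\sqrt q$, and so
$$|\mu_a^rH(\mu_a)g_a|\le\beta_a\big[1+(d+r)\sqrt q\,R\,|g|\big].$$
Divide by $|\mu_a^rH(\mu_a)|$, take the Euclidean norm over $a$, and use Lemma 5. The result is
$$|g|\le\frac{\rho^{d+r}R}{\sqrt q}+\frac{\gamma'}2|g|.$$
Since $(1-\gamma'/2)^2\ge1-\gamma'$, condition (9) gives $|g|\le1$. Lemma 2(a) applies.

(b) The Gram matrix of the vectors $\kappa_a$ in (8) has entries
$$\frac q{d+1}\sum_{i=0}^d(\mu_a\bar\mu_{a'})^i .$$
The diagonal entries are at most $q$. The others have modulus at most $2q/[(d+1)|1-\mu_a\bar\mu_{a'}|]$. Gershgorin's theorem gives
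$$\sum_a|H(\mu_a)|^2\le q\Big(1+\frac{2L}{d+1}\Big)\sigma^2. \tag{11}$$
By the Cauchy–Schwarz inequality,
$$R^2\le\sum_a\frac{\beta_a^2}{|H(\mu_a)|^2}\cdot\sum_a|H(\mu_a)|^2\le q\Big(1+\frac{2L}{d+1}\Big)\Lambda .$$
Lemma 3(b) completes the proof. ∎

**Corollary 1.** *Consider a sequence of plants and delay bounds satisfying Assumptions 1 and 2, with*
$$d\log\rho\to0,\qquad r\log M\to0,\qquad L/(d+1)\to0. \tag{12}$$
*For every $\epsilon>0$, the following hold eventually.*

- *If $q\ge(1+\epsilon)R^2$, then $(P,p)$ is LTI stabilizable for every PMF with delivery probability $q$.*
- *If $q\le(1-\epsilon)R^2$, then $(P,p)$ is not causally stabilizable for the uniform PMF.*

*Moreover, $R^2$ is asymptotic to (2).*

*Proof.* By (12), $(d+r)\log\rho\to0$ and $\gamma\le2L\log\rho\to0$. All the correction factors in (9) and (10) therefore tend to one. Also $\beta_a^2\sim2\log|\lambda_a|$ uniformly in $a$. ∎

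**Remark 2.** Inequality (11) explains the square roots. Under widely spread delays, the gains $|H(\mu_a)|^2$ share one budget. Pole $a$ costs $\beta_a^2$ divided by its share, and the total cost is least when the shares are proportional to $\beta_a$.

Condition (12) covers two different regimes.

- Fix $n$, $r$ and distinct pole arguments, let $\rho\to1$, and take $d\approx(\log\rho)^{-1/2}$. Here the threshold tends to zero.
- Take $r=1$ and $n\to\infty$ equally spaced arguments, with growth rates of order $n^{-2}$ and $d\approx n^{3/2}$. Then $L=O(n\log n)$. Here $R^2$ is of order one, although the entropy tends to zero.

The bound with $\gamma'$ needs no separation. It shows that $(1+o(1))R^2$ suffices whenever $(d+r)R^2\to0$, even for repeated poles.

The guarantee of Theorem 1(a) fails under the minimum phase restriction of [1]. Call $H$ minimum phase if it has no zeros in $0<|w|<1$. This allows a pure delay factor.

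**Proposition 1.** *For every $m\ge3$ there is a set of $m$ delays with the following property. Give each of them probability $q/m$, and let $P=1/(z-\lambda)$ with $\lambda\downarrow1$. Then $q\ge(1+o(1))R^2$ suffices for LTI stabilizability. If $H$ must be minimum phase, every causal controller needs $q\ge(m/9-o(1))R^2$.*

*Proof.* Sufficiency is Theorem 1(a), with $\gamma=0$. Take the delays $N,N^2,\dots,N^m$ and write $H=\sum_{i=1}^m\eta_iw^{N^i}$. We claim that, for large $N$, every minimum phase $H$ satisfies $\sum_i|\eta_i|\le3\max_i|\eta_i|$.

Otherwise, along a sequence $N\to\infty$, normalized counterexamples converge to a vector $\eta$ with $\sum_i|\eta_i|=1$ and $\max_i|\eta_i|\le1/3$. Let $\eta_{i_0}$ be its first nonzero entry. Let $j$ be the first index with $\sum_{i\le j}|\eta_i|>2|\eta_{i_0}|$. Then
$$0\le|\eta_{i_0}|-\sum_{i_0<i<j}|\eta_i|<|\eta_j|.$$
Hence there are unimodular numbers $\omega_i$ with $0<|\sum_{i<j}\eta_i\omega_i|<|\eta_j|$.

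By choosing the base-$N$ digits of $\arg(w_N)/2\pi$, we find $w_N$ with $w_N^{N^j}=1$ and $w_N^{N^i}\to\omega_i$ for $i<j$. Locally uniformly on $\operatorname{Re}s>0$,
$$H\big(w_Ne^{-s/N^j}\big)\to\sum_{i<j}\eta_i\omega_i+\eta_je^{-s}.$$
The limit is nonconstant and has a zero there. Hurwitz's theorem gives a zero of $H$ in $0<|w|<1$, a contradiction.

Fix $N$ for which the claim holds. Since $\sigma^2=(m/q)\sum_i\eta_i^2$, every minimum phase $H$ has $\Lambda\ge mR^2/(9q)$. Apply Lemma 3(b). ∎

We next solve the joint design exactly on a family of plants that need not be weakly unstable. We also consider *scheduled weights*. These are bounded sequences $\alpha_i(k)$, fixed in advance, where $k$ is the sending time of the packet.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $p_*=\max_{0\le i\le d}p_i$ and $M>1$.*

*(a) For $P=z^d/(z^{2d+1}-M)$, LTI stabilizability and causal stabilizability are both equivalent to*
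$$p_*>1-M^{-2}. \tag{13}$$
*When (13) holds, it suffices to keep the packets with one most likely delay and discard the rest.*

*(b) Let $P$ satisfy Assumption 2, and let its unstable poles be the roots of $z^n=M$, with $n\ge d+1$. Suppose that $p_*<1$. If some scheduled weights and some causal controller stabilize the system, then*
$$2\log M\le\frac{p_*}{(1-p_*)^2}. \tag{14}$$

*Proof.* In both parts, use the standard basis $\mathbf e_0,\dots,\mathbf e_{n-1}$ and the pair
$$S\mathbf e_j=\mathbf e_{j+1}\ \ (j<n-1),\qquad S\mathbf e_{n-1}=M^{-1}\mathbf e_0,\qquad b=\sqrt{1-M^{-2}}\,\mathbf e_0 .$$
It satisfies $SS^T+bb^T=I$, and
$$S^{-j}b=\sqrt{M^2-1}\,\mathbf e_{n-j}\qquad(1\le j\le n). \tag{15}$$

(a) Here $n=2d+1$ and $r=d+1$, so the right side in Lemma 2 equals $M^2$. Keep only a delay $i$ with $p_i=p_*$. Since $r+i\le n$, equation (15) gives $\sigma^2|g|^2=(M^2-1)/p_*$. By Lemma 2(a), condition (13) is sufficient.

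For arbitrary stabilizing weights, coordinate $d$ of $H(S)g=S^{-r}b$ reads
$$\sum_{i=0}^dh_ig_{d-i}=\sqrt{M^2-1}.$$
We have $\sum_ih_i^2\le p_*\sigma^2$. For $i\le d$, the matrix $S^i$ shifts $g_0,\dots,g_d$ without scaling them. Therefore
$$\sum_ip_i\alpha_i^2|S^ig|^2\ge\sigma^2\sum_{j=0}^dg_j^2\ge\frac{M^2-1}{p_*}.$$
Lemma 2(b) gives (13).

(b) Equation (5) and the boundedness of $\mathbf E|\xi|^2$ remain valid for scheduled weights. Since $d<n$, we have $f_k=a_{k,i}\mathbf e_i$ when $\tau_k=i$, for deterministic numbers $a_{k,i}$. Put $\bar f_k=\mathbf Ef_k$ and $c=p_*/(1-p_*)^2$.

Fix $T>n$. Starting from $X_T=I$, define backwards
$$Y_k=SX_{k+1}S^T,\qquad \varrho_k=\mathbf E\,(f_k-\bar f_k)^TY_k^{-1}(f_k-\bar f_k),\qquad X_k=Y_k+\bar f_k\bar f_k^T/\varrho_k.$$
The last term is omitted when $\bar f_k=0$. Any positive definite $Y$ satisfies $x^TY^{-1}x\ge x_i^2/Y_{ii}$. Applying this on each event $\tau_k=i$ gives
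$$\varrho_k\ge\sum_i\frac{p_i(1-p_i)^2a_{k,i}^2}{(Y_k)_{ii}}\ge\frac1c\sum_i\frac{(\bar f_k)_i^2}{(Y_k)_{ii}} .$$
So the recursion is well defined. The ratios $(X_k)_{ii}/(Y_k)_{ii}$ are at least one, and their product is at most $e^c$. The diagonal of $Y_k$ is the cyclically shifted diagonal of $X_{k+1}$, with one entry divided by $M^2$. Hence
$$\prod_i(X_n)_{ii}\le(e^cM^{-2})^{T-n}.$$
Let $(X_n)_{jj}$ be the smallest diagonal entry. Following it through $n-j$ further shifts gives
$$(Y_j)_{00}\le e^{cn}(e^cM^{-2})^{(T-n)/n}. \tag{16}$$

On the other hand, write $\xi=\xi(k)$ and $u=u(k)$. Equation (5) and minimization over $u$ give
$$\begin{aligned}\mathbf E\,\xi(k+1)^TX_{k+1}^{-1}\xi(k+1)&=\mathbf E\big[(\xi+\bar f_ku)^TY_k^{-1}(\xi+\bar f_ku)+\varrho_ku^2\big]+b^TY_k^{-1}b\\&\ge\mathbf E\,\xi^TX_k^{-1}\xi+b^TY_k^{-1}b .\end{aligned}$$
Summing over $k$ shows that $\mathbf E|\xi(T)|^2\ge(1-M^{-2})/(Y_j)_{00}$. If $M^2>e^c$, this is unbounded in $T$ by (16). Thus (14) holds. ∎

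**Remark 3.** Conditions (13) and (14) agree to first order as $p_*\to0$. For $n=d+1\ge2$ and uniform delays, (14) and the inequality $R^2\le2n\log M$ give
$$q\ge(1-1/n)^2R^2.$$
Scheduling the weights therefore cannot improve the leading constant in Theorem 1(a).

## 5 Complexity of the Controller-Receiver Co-design

For given weights, the test of [1] is an explicit formula. We show that no efficient exact test exists for designable weights, unless P = NP.

The reduction is from unweighted MAX-CUT [14]. Consider a graph on $\{1,\dots,m\}$, $m\ge2$, with edge set $\mathcal E$, and put
$$Q(s)=\sum_{\{k,l\}\in\mathcal E}s_ks_l,\qquad s\in\{\pm1\}^m.$$
Given an integer $Q_0$ with $|Q_0|\le m^2$, it is NP-hard to decide whether $\min Q\le Q_0$.

In this section, $O(X)$ denotes a quantity bounded by $X$ times a fixed power of $m$. We take $\delta=m^{-K_0}$, where the integer $K_0$ is an absolute constant that is large compared with all these powers.

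Let $d=18m^3$ and $\nu_k=3m^3+k+2mk^2$. A nonzero difference $\nu_k-\nu_l$ determines $k-l$ and $k^2-l^2$, and hence $(k,l)$. These differences lie in $(-3m^3,3m^3)$, while the sums $\nu_k+\nu_l$ lie in $(6m^3,12m^3]$. For $0\le i\le d$, define
$$x_i(s)=\sum_ks_k\cos\frac{2\pi\nu_ki}d,\qquad c_i=\sum_{\{k,l\}\in\mathcal E}\Big[\cos\frac{2\pi(\nu_k-\nu_l)i}d-1\Big].$$
Then $c_0=c_d=0$, and discrete orthogonality gives
$$\sum_ic_ix_i(s)^2=\frac d2\big(Q(s)-m|\mathcal E|\big). \tag{17}$$

Let $X_s(w)=\sum_{i=0}^dx_i(s)w^i$, with the first and last terms halved. At the $d$th roots of unity with arguments $\pm2\pi\nu_k/d$, it equals $s_kd/2$. At the other $d$th roots of unity it vanishes. Write $X_{\mathbf 1}$ for $s=(1,\dots,1)$, and define on the unit circle
$$\Psi(w)=|1-w^d|^2+\delta^2|X_{\mathbf 1}(w)|^2 .$$

Let $w_1,\dots,w_n$, with $n=3d$, be the roots of $w^{3d}=-1$, and let $\langle\cdot\rangle$ denote the average over them. For trigonometric polynomials of degree below $3d$, this equals the average over the circle. Since $|1-w_a^d|^2\in\{1,4\}$, we have $1\le\Psi(w_a)\le5$. Also $\psi:=\langle\Psi\rangle=2+O(\delta^2)$. For $h\in\mathbb R^{d+1}$, put
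$$J(h)=\Big(\sum_i(1+\delta^3c_i)h_i^2\Big)\Big\langle\frac{\Psi^2}{|H|^2}\Big\rangle,\qquad J_0=\psi^2+\psi\delta^5\,\frac d2\Big(Q_0+\frac12-m|\mathcal E|\Big).$$

**Lemma 6.** *If $\min Q\le Q_0$, then some $h$ has $J(h)\le J_0-\delta^5$. If some $h$ has $J(h)\le J_0+\delta^5$, then $\min Q\le Q_0$.*

*Proof.* The function $J$ is scale invariant, so normalize $|h|^2=\langle|H|^2\rangle=\psi$. Then
$$J=(\psi+\delta^3\Gamma)(\psi+\Delta),\qquad \Gamma=\sum_ic_ih_i^2,\qquad \Delta=\Big\langle\frac{(\Psi-|H|^2)^2}{|H|^2}\Big\rangle\ge0. \tag{18}$$

Suppose that $Q(s)\le Q_0$. The Laurent polynomial
$$D=X_{\mathbf 1}(w)X_{\mathbf 1}(1/w)-X_s(w)X_s(1/w)$$
vanishes at all $d$th roots of unity. Hence $Y=D/[2(1-w^{-d})]$ is a real polynomial of degree at most $d$, with coefficients $O(1)$. Take
$$H=1-w^d+\delta X_s+\delta^2Y.$$
On the circle, $w^{-d/2}X_s$ is real and $w^{-d/2}(1-w^d)$ is imaginary. Thus $|H|^2=\Psi+O(\delta^3)$. Normalization multiplies $H$ by $1+O(\delta^3)$, so $\Delta=O(\delta^6)$. By (17) and (18),
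$$J=\psi^2+\psi\delta^5\,\frac d2\big(Q(s)-m|\mathcal E|\big)+O(\delta^6)\le J_0-\delta^5.$$

Conversely, suppose that $J(h)\le J_0+\delta^5$. Put
$$\eta=\max_{|w|=1}\big||H|^2-\Psi\big|,\qquad \tilde h=(h_0+h_d,h_1,\dots,h_{d-1}).$$
We use three estimates.

- By (18) and $c_0=c_d=0$, we have $\Delta=O(\delta^5+\delta^3|\tilde h|^2)$.
- Since $|H|^2=O(1)$ and $|H|^2-\Psi$ has degree at most $d$, we have $\eta^2=O(\Delta)$.
- Parseval's identity at the $d$th roots of unity gives $|\tilde h|^2\le O(\delta^2)+\eta$.

Together they give $\eta^2=O(\delta^5+\delta^3\eta)$. Hence $\eta=O(\delta^{5/2})$ and $|\tilde h|=O(\delta)$. In particular, $h_d=-h_0+O(\delta)$ and $|h_0|=1+O(\delta)$.

For $0<i<d$, the coefficient of $w^i$ in $|H|^2$ is $h_0(h_i-h_{d-i})+O(\delta^2)$. The same coefficient in $\Psi$ is $O(\delta^2)$, so $h_i-h_{d-i}=O(\delta^2)$. At every $d$th root of unity, therefore,
$$\operatorname{Im}H=O(\delta^2),\qquad \big||H|-\delta|X_{\mathbf 1}|\big|\le\sqrt\eta=O(\delta^{5/4}).$$
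Let $s_k$ be the sign of $\operatorname{Re}H$ at the argument $2\pi\nu_k/d$. Since $H$ has real coefficients, $H=\delta X_s+O(\delta^{5/4})$ at all $d$th roots of unity. Fourier inversion gives $h_i=\delta x_i(s)+O(\delta^{5/4})$ for $0<i<d$.

Substituting this and (17) in $J\ge\psi^2+\psi\delta^3\Gamma$ yields
$$\frac{\psi d}2\Big(Q(s)-Q_0-\frac12\Big)\le1+O(\delta^{1/4}).$$
As $Q(s)$ is an integer, $Q(s)\le Q_0$. ∎

**Theorem 3.** *Consider plants $P=z^{n-1}/\prod_a(z-\lambda_a)$, given by a conjugate-symmetric list of distinct unstable poles with rational real and imaginary parts. Let the PMF be given by a list of rationals $p_0,\dots,p_d$. It is NP-hard to distinguish the LTI stabilizable pairs from the pairs that are not causally stabilizable. This holds even when $n=3d$ and all numerators and denominators are bounded by a polynomial in $n$.*

*Proof.* Let $t=\delta^6$. Start from the values
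$$\lambda_a=w_a^{-1}\big(1-t\Psi(w_a)^2/n\big)^{-1/2},\qquad p_i=\frac{tJ_0}{1+\delta^3c_i}.$$
Round all real data to multiples of $t^2$, with error at most $t^2$, preserving conjugate symmetry. This takes polynomial time and gives numbers of the stated size.

Rounding changes each $\beta_a^2$ and each $p_i$ by a factor $1+O(t)$. Moreover, $\mu_a=w_a+O(t)$, so the poles are distinct and $L=O(1)$. Each of $q$, $\gamma$, $M^2-1$ and $\rho^{2d}-1$ is $O(t)$. In particular, $q<1$. All $p_i$ are positive, so every $h\in\mathbb R^{d+1}$ comes from some weights.

Normalize $|h|^2=\psi$, so that $H(\mu_a)=H(w_a)+O(t)$. If $J(h)\le2J_0$, then $1/|H(w_a)|=O(1)$ for all $a$. If $\Lambda\le2$, then $1/|H(\mu_a)|=O(1)$ for all $a$. In either case, substituting $\sigma^2=\sum_ih_i^2/p_i$ in (7) gives
$$\Lambda=\frac{J(h)}{J_0}\big(1+O(\delta^6)\big),\qquad 3\le J_0\le5 .$$

If $\min Q\le Q_0$, Lemma 6 gives weights with $\Lambda\le1-\delta^5/6$. By Lemma 3(a), the pair is LTI stabilizable.

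If the pair is causally stabilizable, Lemma 3(b) gives weights with $\Lambda\le1+O(\delta^6)$. Then $J(h)\le J_0+\delta^5$, and Lemma 6 gives $\min Q\le Q_0$. ∎

## 6 Numerical Examples

### 6.1 Two real poles

Let $r=d=1$. Take one positive and one negative unstable pole, with $\beta_1=0.1$ and $\beta_2=0.05$. Then $R^2=0.0225$, while the threshold without delay is $1-M^{-2}=0.012475$.

By (9), $q\ge0.0231$ suffices for every PMF. For $p_0=p_1=q/2$, the Gram matrix used in (11) has norm at most $1.002q$. With this value, the proof of Theorem 1(b) shows that $q>0.0218$ is necessary. Thus $R^2$ is already accurate to about three percent.

### 6.2 A channel that loses nothing

Let $P=z^{19}/(z^{20}-1.03)$, whose poles have modulus about $1.0015$. Let $q=1$, with delays uniform on $\{0,\dots,19\}$. Then
$$2\log M\approx0.0591>0.0554\approx\frac{p_*}{(1-p_*)^2}.$$
By Theorem 2(b), no scheduled weights and no causal controller stabilize this system.

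For comparison, a buffer that holds each packet until its age is 19 makes the delay constant. By (15) and Lemma 2(a), any $q>1-1.03^{-2}\approx0.0574$ then suffices. The buffered system tolerates 94% packet loss, whereas the receiver (3) fails with no loss at all.

## 7 Conclusion

We have bounded what weight design can achieve for a memoryless linear receiver. Under (12), the worst-case delivery threshold is asymptotic to $R^2$. LTI controllers attain it to first order, and nonlinear or time-varying controllers cannot lower it. Attaining it can require a nonminimum phase mean channel. For some plants the best receiver keeps a single delay value, and in general the exact joint design is strongly NP-hard.

Two questions remain open. One is whether scheduled weights can beat $R^2$ when the growth rates are unequal. The other is whether the joint design remains hard when the mean channel must be minimum phase.

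## References

[1] W. Su, J. Li and J. Lu, "Mean-square input-output stability and stabilizability of a networked control system with random channel induced delays," arXiv preprint, August 2021.

[2] J. Li, J. Lu and W. Su, "Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback," arXiv:2402.04074, 2024.

[3] "Optimal output feedback control of a class of linear systems with quasi-colored control-dependent multiplicative noise," arXiv:2109.01358, 2021.

[4] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, 2005.

[5] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla and S. S. Sastry, "Foundations of control and estimation over lossy networks," *Proceedings of the IEEE*, vol. 95, 2007.

[6] L. Schenato, "Optimal estimation in networked control systems subject to random delay and packet drop," *IEEE Transactions on Automatic Control*, vol. 53, 2008.

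[7] D. E. Quevedo and I. Jurado, "Stability of sequence-based control with random delays and dropouts," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

[8] Á. D. Martínez and O. Ortega-Moreno, "Polarization problems and Coxeter systems," arXiv:2605.28744, 2026.

[9] D. Galicer, O. Ortega-Moreno and D. Pinasco, "Strong polarization and entropy," arXiv:2606.02567, 2026.

[10] G. Ambrus, "Isotropic decompositions via inverse eigenvectors," arXiv:2607.26048, 2026.

[11] Z. Artstein, "Linear systems with delayed controls: A reduction," *IEEE Transactions on Automatic Control*, vol. 27, 1982.

[12] N. D. Sidiropoulos, T. N. Davidson and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Transactions on Signal Processing*, vol. 54, 2006.

[13] H. Sahinoglou and S. D. Cabrera, "On phase retrieval of finite-length sequences using the initial time sample," *IEEE Transactions on Circuits and Systems*, vol. 38, 1991.

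[14] M. R. Garey, D. S. Johnson and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science*, vol. 1, 1976.
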